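# The range of cross-correlations in periodic multivariate autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate periodic autoregressive models with non-negative parameters and conditionally independent components can only produce non-negative correlations. We ask which ones they do produce. In a single week, two lags and seasonal parameters give all completely positive correlation matrices, up to closure. One lag suffices if and only if there are at most four units. Keeping a correlation matrix throughout the year is harder, and is always possible only for up to three units. The obstruction lies at the count with the largest coefficient of variation: given this count, no two others have partial correlation below $-1/3$. The bound is sharp and holds for all response distributions, lag orders and periods. For nearest-neighbour correlation on a triangle-free graph we determine exactly which matrices can be reached with one lag, kept throughout the year, or kept with a fixed period. Some correlation matrices can be held constant by seasonal parameters, but cannot even be approximated by constant ones.

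## 1 Introduction

Surveillance counts from several regions or age groups are often analysed with the endemic–epidemic model (Held et al., 2005; Bracher and Held, 2022). Its units are independent given the past and interact only through a linear mean function. Bracher and Held (2017) embedded it in a class of periodic models with higher order lags and showed how to obtain unconditional moments from the parameters. They pointed out that the coupled means create cross-correlations despite conditional independence, and that these cannot be negative.

In this article we take the opposite direction and ask which correlations can arise from some choice of parameters. This measures what conditional independence costs, and how much of the cost is recovered by adding lags and seasonality. Non-negativity turns out to be far from the only constraint. We prove three correlation inequalities which hold for arbitrarily many lags, and we construct models showing where the limits lie. For triangle-free correlation patterns this gives a complete classification (Table 1). For general patterns it gives an exact answer for a single week, and inner and outer bounds in the other settings.

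Section 2 recalls the model and reviews related work. The results are stated in Section 3 and applied to spatial correlation patterns in Section 4. Section 5 lists open points, and all proofs are in the Appendix.

## 2 The multivariate periodic autoregressive model

In the $\mathrm{MPAR}(G,Q,R)$ model of Bracher and Held (2017), the components of $Y_t=(Y_{1t},\dots,Y_{Gt})^\top$ are independent given the past, with conditional means
$$
\lambda_t=\nu_t+\sum_{q=1}^Q\phi_{qt}Y_{t-q}+\sum_{r=1}^R\kappa_{rt}\lambda_{t-r}. \tag{1}
$$
The vectors $\nu_t$ and the matrices $\phi_{qt},\kappa_{rt}$ are non-negative. They have period $L$, as do the dispersion parameters. The classical endemic–epidemic model has $Q=1$ and $R=0$, and $L=1$ is the time-homogeneous case. We call time points weeks and a period a year.

By a *model* we mean a solution on $t\in\mathbb Z$ for which $(Y_t,\lambda_t)$ is periodically stationary of second order. We assume that $\nu_{gt}$, $\mu_{gt}=E(Y_{gt})$ and $\operatorname{var}(Y_{gt}-\lambda_{gt})$ are positive. Our necessary conditions need no assumption on the response distribution. Our constructions work for each of the negative binomial, Poisson, gamma, Gaussian, Laplace and uniform responses considered by Bracher and Held (2017), with suitably chosen means and dispersion parameters.

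Work on multivariate count autoregression has mostly relaxed conditional independence through copulas (Heinen and Rengifo, 2007; Fokianos et al., 2020); see Khabou et al. (2025) for periodic Poisson models. We are not aware of a description of the correlations available without such a relaxation.

The closest results come from graphical modelling. Lodhia et al. (2023) characterize Gaussian structural equation models with non-negative coefficients and show that this class is not closed under marginalization. Our $Y_t$ is a margin of an infinite periodic system of that kind. Drton and Yu (2010) describe covariance matrices generated by latent variables attached to cliques. Stationary covariances of first order systems with diagonal noise have been studied in continuous time (Varando and Hansen, 2020; Boege et al., 2024) and in discrete time (Liu, 2025; Recke et al., 2026). These papers allow coefficients of either sign and concern parametrization, identifiability and independence relations.

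Our proofs borrow three classical ideas: the representation of covariances by ancestral lineages, familiar from voter models (Liggett, 1985; Hammond and Sheffield, 2013), the filling scheme of Markov chain potential theory (Rost, 1971), and the graphs of de Bruijn (1946).

## 3 Correlation properties

### 3.1 Definitions and notation

A *node* is a pair $j=(g,t)$. We write $\rho_{jk}=\operatorname{cor}(Y_j,Y_k)$ and denote the correlation matrix of $Y_t$ by $C_t$. A node is *most volatile* if it maximizes the coefficient of variation $\operatorname{sd}(Y_j)/\mu_j$. Such a node exists by periodicity.

A correlation matrix $C$ is *attainable* if it is a limit of matrices $C_t$ from a sequence of models. It is *sustainable* if there is a sequence of models with $\max_t\|C_t-C\|\to0$. We denote these sets by $\mathcal A$ and $\mathcal S$. Allowing only $\mathrm{MPAR}(G,1,0)$ models gives $\mathcal A_1\subseteq\mathcal A$, and allowing only models of period $L$ gives $\mathcal S_L$. All these sets are closed, and $\mathcal S_1\subseteq\mathcal S_L\subseteq\mathcal S\subseteq\mathcal A$.

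A matrix is *completely positive* if it equals $BB^\top$ for an entrywise non-negative $B$. These matrices form a closed convex cone, and $B$ needs at most $G(G+1)/2$ columns (Berman and Shaked-Monderer, 2003). For $G\le4$ every non-negative positive semidefinite matrix has such a factorization with $G$ columns (Maxfield and Minc, 1962).

The *graph* of $C$ joins $g\ne h$ when $C_{gh}>0$, and $C$ is *triangle-free* if its graph is. A vertex is *simplicial* if all its neighbours are adjacent to one another.

**Table 1.** Summary of Theorems 1, 2, 5 and 7. In the last column $C$ is completely positive and triangle-free.

| Set | Setting | Contains all completely positive correlation matrices | Contains $C$ if and only if |
|---|---|---|---|
| $\mathcal A$ | one week | for all $G$ | always |
| $\mathcal A_1$ | one week, one lag | iff $G\le4$ | a vertex has degree $\le1$ or a component is a cycle |
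| $\mathcal S$ | all weeks | iff $G\le3$ | condition (3) holds |
| $\mathcal S_L$ | all weeks, period $L$ | iff $G\le3$ | a vertex has degree $\le1$ |

### 3.2 Correlations in a single week

**Theorem 1.** *A correlation matrix $C$ equals $C_t$ for some model and some $t$ if and only if $C-\varepsilon I$ is completely positive for some $\varepsilon>0$. It is then produced by an $\mathrm{MPAR}(G,2,0)$ model of any period $L\ge G+2$, and by an $\mathrm{MPAR}(G,G+1,0)$ model of period 2. In particular, $\mathcal A$ is the set of completely positive correlation matrices.*

The necessity is elementary, but it already goes beyond non-negativity. For five units, with indices modulo 5, it implies Horn's inequality $\sum_g(C_{g,g+1}-C_{g,g+2})\le5/2$ (Hall and Newman, 1963). The second lag in Theorem 1 cannot be dropped, however long the period.

**Theorem 2.** *We have $\mathcal A_1=\mathcal A$ if and only if $G\le4$. A triangle-free $C\in\mathcal A$ belongs to $\mathcal A_1$ if and only if its graph has a vertex of degree at most one or a connected component which is a cycle.*

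### 3.3 Correlations throughout the year

The models behind Theorem 1 spend part of the year generating uncorrelated counts, which are combined later. The next two theorems show that every model has a week in which its correlations are restricted.

**Theorem 3.** *Let $i$ be a most volatile node of a model. Let $U$ and $V$ be counts at other nodes or, more generally, finite non-negative linear combinations of counts which are not multiples of $Y_i$. Then the partial correlation of $U$ and $V$ given $Y_i$ is at least $-1/3$.*

Here partial correlation is the correlation of the residuals from linear regression on $Y_i$. The counts may come from any units and weeks.

**Theorem 4.** *Let $i$ be a most volatile node of a model and $K$ a finite set of nodes. Then*
$$
\sum_{k\in K}\rho_{ik}\le1+\Big(\sum_{k,l\in K,\ k\ne l}\rho_{kl}\Big)^{1/2}. \tag{2}
$$

For uncorrelated $Y_k$, positive semidefiniteness only gives Bessel's inequality $\sum_k\rho_{ik}^2\le1$. At a most volatile node the squares can be removed.

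**Remark 1.** The constants $-1/3$ and $1$ are sharp, even in the time-homogeneous Poisson endemic–epidemic model. Let $Y_{1t},Y_{2t}$ be independent Poisson variables with mean 1, and let
$$
\lambda_{3t}=m\{1-\theta+\theta(Y_{1,t-1}+Y_{2,t-1})/2\},\qquad 0<\theta<1.
$$
For $m=2/(2-\theta^2)$ all coefficients of variation equal 1, and $Y_{3t}$ has correlation $\theta/2$ with each of $Y_{1,t-1}$ and $Y_{2,t-1}$. Their partial correlation given $Y_{3t}$ is $-\theta^2/(4-\theta^2)$. Both bounds are approached as $\theta\to1$. If instead $m\to\infty$, unit 3 ceases to be most volatile and the partial correlation tends to $-1$.

For triangle-free matrices, a refinement of (2) is the only obstacle to sustainability.

**Theorem 5.** *Suppose that a correlation matrix can be written as*
$$
C=BB^\top+D,\qquad B\ge0,\quad D\ge0\text{ diagonal},\quad \min_g\sum_aB_{ga}\le1. \tag{3}
$$
*Then $C\in\mathcal S$. Conversely, every triangle-free $C\in\mathcal S$ satisfies (3). For $G\ge4$ we have $\mathcal S\ne\mathcal A$.*

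As $\mathcal S$ is closed, for $G\ge4$ it misses an open set of matrices which occur in single weeks.

### 3.4 Models with a fixed period

The construction for Theorem 5 uses longer and longer periods. This is unavoidable, because a fixed period forces correlation to be transitive at some node.

**Theorem 6.** *Let $0<\delta\le1$. Every model with $G$ units and period $L$ has a node $i$ such that, for all nodes $k$ and $l$,*
$$
\min(\rho_{ik},\rho_{il})\ge\delta\quad\text{implies}\quad\rho_{kl}\ge\Big(\frac{\delta^2}{4GL}\Big)^{2GL}.
$$

The bound is numerically tiny. What matters is that it does not depend on $Q$, $R$ or the parameter values, so that it survives passage to the limit.

**Remark 2.** For $G=L=1$ the proof gives more: the autocorrelation function satisfies $\rho(d\pm d')\ge\rho(d)\rho(d')$ for all integers $d,d'$. This covers Poisson and negative binomial autoregressions of all orders.

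**Theorem 7.** *Let $L\ge1$.*

*(a) If $C\in\mathcal A$ has a column $c_g$ such that $C-c_gc_g^\top$ is completely positive, then $C\in\mathcal S_1$. In particular, $\mathcal S_1=\mathcal A$ for $G\le3$.*

*(b) A graph is the graph of some $C\in\mathcal S_L$ if and only if it has a simplicial vertex.*

*(c) A triangle-free $C\in\mathcal A$ belongs to $\mathcal S_L$ if and only if its graph has a vertex of degree at most one.*

In contrast, every graph occurs in $\mathcal S$: in (3), take one column with two small entries for each edge. Seasonal parameters thus enlarge the range of correlation matrices which do not vary with the season.

## 4 Application to spatial correlation patterns

### 4.1 Nearest-neighbour correlation

Consider a rectangular grid of at least $2\times3$ regions, with correlation $0<r\le1/4$ between neighbours and zero otherwise. Taking one column with two entries $r^{1/2}$ for each edge gives (3), since a corner has row sum $2r^{1/2}\le1$. The pattern is therefore sustainable. However small $r$ is, it cannot be approximated in any week by a model with one lag (Theorem 2). Nor can it be approximated by time-homogeneous models, whatever their number of lags (Theorem 7).

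Next take two groups of $n\ge2$ units, with correlation $r>0$ between groups and zero within groups. This matrix is positive semidefinite exactly when $r\le1/n$, and the same columns show that it is then attainable. We claim that it is sustainable if and only if
$$
r\le\{n(2n-1)\}^{-1/2}.
$$
For a ring of four regions ($n=2$), the largest neighbour correlation is thus $1/2$ in a single week, $1/\sqrt6\approx0.41$ throughout the year, and $0$ for any fixed period.

To verify the claim, suppose (3) holds with row $g$. Let $p_{kl}$ be the sum of the $B_{ka}^2$ over columns with support $\{k,l\}$. Then, with $l$ ranging over the neighbours of $k$ or $g$,
$$
p_{kl}p_{lk}\ge C_{kl}^2,\qquad\sum_lp_{kl}\le1,\qquad\sum_lp_{gl}^{1/2}\le1. \tag{4}
$$
By convexity, $\sum_l1/p_{gl}\ge n^3$, and $\sum_l1/p_{kl}\ge n^2$ for the other units $k$ in the group of $g$. Summing over the opposite group gives
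$$
n\ge\sum_{l}\sum_kp_{lk}\ge r^2\{n^3+(n-1)n^2\},
$$
which is the stated bound. It is achieved with one column per edge, $p_{gl}=n^{-2}$, $p_{kl}=n^{-1}$ for the other $k$ in the group of $g$, and $p_{lk}=r^2/p_{kl}$.

### 4.2 Smooth correlation

Let $C_{gh}=\exp(-\|z_g-z_h\|^2/\ell^2)$ for distinct locations $z_g$ in the plane. This is a Gram matrix of non-negative Gaussian functions, so it is attainable. As $\ell\to\infty$, the partial correlation of units $k$ and $l$ given $g$ tends to the cosine of the angle at $z_g$. By Theorem 3, the matrix can be sustained for arbitrarily large $\ell$ only if some location sees every pair of others under an angle of at most $\arccos(-1/3)\approx109.5^\circ$.

For six locations on a regular hexagon with neighbour correlation $x$, the two neighbours of any location have correlation $x^3$. Their partial correlation is $-x^2/(1+x)$. No model can therefore keep this matrix throughout the year if $x>(1+\sqrt{13})/6\approx0.77$.

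## 5 Conclusion and outlook

Higher order lags and periodicity, the two features which Bracher and Held (2017) set out to add, are both needed to exhaust the completely positive correlation matrices, and together they do so in a single week. Throughout the year, restrictions remain which no choice of lags, period or response distribution removes.

Theorems 3 and 4 involve only unconditional means, variances and correlations. They could be used to check the model class before any member is fitted, although a formal test would have to account for the estimation of the most volatile node.

We have not characterized $\mathcal A_1$ for $G\ge5$, or $\mathcal S$ and $\mathcal S_L$ for $G\ge4$, among matrices whose graph contains triangles. The exponent in Theorem 6 is probably not optimal. Our constructions also choose the means and dispersion parameters freely, and it remains open what can be achieved when these are prescribed.

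## Appendix A: Proofs

### A.1 Lineages

Let $X_j=(Y_j-\mu_j)/\mu_j$. Matrices indexed by nodes are called periodic if they are invariant under a time shift by $L$. Throughout, $(\xi_j)$ denotes uncorrelated variables with mean 0 and variance 1.

**Lemma 1.** *Every model satisfies*
$$
X_j=\sum_kP_{jk}X_k+d_j\xi_j. \tag{5}
$$
*Here $d_j>0$ and $P\ge0$ are periodic, $P_{jk}=0$ unless $k$ is earlier than $j$, and the row sums of $P$ are at most $1-\epsilon$ for some $\epsilon>0$. If $R=0$, then $P$ has lags at most $Q$.*

*Proof.* Write $\phi_{jk},\kappa_{jk}$ for the coefficients in (1). Set $\Phi_{jk}=\phi_{jk}\mu_k/\mu_j$, $K_{jk}=\kappa_{jk}\mu_k/\mu_j$ and $\Lambda_j=(\lambda_j-\mu_j)/\mu_j$. Taking expectations in (1) gives $(\Phi+K)\mathbf 1=\mathbf 1-\beta$, where $\beta_j=\nu_j/\mu_j\ge\epsilon>0$.

Also $\Lambda=\Phi X+K\Lambda$, and both families are bounded in mean square. Hence $\Lambda=PX$ with $P=\sum_{n\ge0}K^n\Phi$, and $P\mathbf 1=\mathbf 1-\sum_{n\ge0}K^n\beta\le(1-\epsilon)\mathbf 1$. The variables $X_j-\Lambda_j$ are uncorrelated across weeks by the martingale property, and within weeks by conditional independence. ∎

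The *lineage* of $j$ is the Markov chain which starts at $j$ and moves according to $P$. With the remaining probability it moves to an absorbing state $\dagger$. Let $\Psi=\sum_{n\ge0}P^n$, so that $\Psi_{jk}$ is the probability that this lineage visits $k$. Write $\Psi_j$ for row $j$ and put $\Psi_\dagger=0$. Iterating (5) gives $X_j=\sum_k\Psi_{jk}d_k\xi_k$, and so
$$
\Gamma_{jk}=\operatorname{cov}(X_j,X_k)=\langle\Psi_j,\Psi_k\rangle,\qquad\langle u,v\rangle=\sum_lu(l)v(l)d_l^2. \tag{6}
$$
We write $\|\cdot\|$ for the corresponding norm.

**Lemma 2.** *Let $A\ge0$ be periodic, with $A_{jk}=0$ unless $k$ precedes $j$ by between 1 and $Q$ weeks, and suppose $m=\sum_{n\ge0}A^n\mathbf 1$ is finite. Let $\omega_j>0$ be periodic, and let $Z$ be the mean square bounded solution of $Z_j=\sum_kA_{jk}Z_k+\omega_j\xi_j$. For each response distribution of Section 2 there is an $\mathrm{MPAR}(G,Q,0)$ model of period $L$ with the same correlations as $Z$.*

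*Proof.* Since $Am=m-\mathbf 1$, the variables $Z_j/m_j$ satisfy (5) with $P_{jk}=A_{jk}m_k/m_j$ and $d_j=\omega_j/m_j$. For periodic $\mu_j>0$, put $\nu_j=\mu_j/m_j$ and $\phi_{jk}=P_{jk}\mu_j/\mu_k$. A model with these parameters has means $\mu_j$ and kernel $P$. It remains to make $\delta_j=\operatorname{var}(Y_j-\lambda_j)/\mu_j^2$ equal to $d_j^2$.

For Gaussian, Laplace and uniform responses the model is linear with independent errors, whose variances we can choose. The other three responses have variance function $a_j\lambda^2+b\lambda$, so
$$
\delta_j=a_j\Big(1+\sum_{k\ne j}\Psi_{jk}^2\delta_k\Big)+b/\mu_j. \tag{7}
$$
We choose the parameters so that $\delta_j=d_j^2$ solves (7). For the Poisson response ($a_j=0$, $b=1$) take $\mu_j=d_j^{-2}$. For the gamma response ($b=0$) solve for $a_j$. For the negative binomial response ($b=1$) take $\mu_j=2d_j^{-2}$ and solve for $a_j$. The constant term in (7) is positive and periodic, so the linear part is a contraction in the supremum norm weighted by $d^2$. There is thus no other periodic solution.

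For existence, generate each $Y_j$ from its own uniform variable by the quantile transform, starting from a zero past at time $-T$. The three distributions increase stochastically with their mean, so $Y_j$ increases with $T$. The recursion for the first and second raw moments has non-negative coefficients. It is solved by the moments of $\mu_j(1+Z_j/m_j)$, which are positive, so by induction these are upper bounds for every $T$. The monotone limit is the required model. ∎

All constructions below specify such a process $Z$.

### A.2 Proof of Theorem 1

By (6), $C_t$ is a convergent sum of matrices $vv^\top$ with $v\ge0$, one for each node. The nodes of week $t$ contribute a positive diagonal matrix. Hence $C_t-\varepsilon I$ is completely positive for small $\varepsilon$.

Conversely, write $C=\sum_{k=1}^nB_kB_k^\top+\varepsilon I$ with non-negative $G\times G$ matrices $B_k$ and $n=\lceil(G+1)/2\rceil$. Then $2n\le G+2\le L$. Let $\omega^2=\varepsilon/n$, and in each period put
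$$
Z_2=B_1Z_1+\omega\xi_2,\qquad Z_{2k}=Z_{2k-2}+B_kZ_{2k-1}+\omega\xi_{2k}\quad(2\le k\le n),
$$
with $Z_t=\xi_t$ in all other weeks. The coefficient matrix is nilpotent and $\operatorname{cov}(Z_{2n})=C$.

For period 2, put $Z_t=\xi_t$ in odd weeks and $Z_t=\sum_kB_kZ_{t-2k+1}+\varepsilon^{1/2}\xi_t$ in even weeks. Finally, any completely positive correlation matrix $C$ is the limit of $(1-\varepsilon)C+\varepsilon I$. ∎

### A.3 Proof of Theorem 2

For $G\le4$ the last construction needs only one matrix $B_k$, so $\mathcal A_1=\mathcal A$. For $G\ge5$, consider small correlations on the complete bipartite graph with parts of sizes 2 and $G-2$. This matrix is in $\mathcal A$ but violates the criterion in the theorem. It therefore suffices to prove the criterion, which is equivalent to the following statement:

(∗) Some non-empty set $S$ of vertices meets at most $|S|$ edges.

Indeed, a vertex of degree at most one or a cycle component provides such a set. If all degrees are at least two, then $S$ meets at least $|S|$ edges, with equality only if it is a union of cycle components.

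*Sufficiency.* In a factorization $C=BB^\top$, each column is supported on a vertex or an edge. The columns belonging to one edge contribute a $2\times2$ matrix, which is a non-negative rank one matrix plus a non-negative diagonal. Thus (see also Drew et al., 1994)
$$
C=\sum_fb_fb_f^\top+D, \tag{8}
$$
with one vector $b_f\ge0$ supported on each edge $f$, and $D\ge0$ diagonal.

Begin each period with $Z=0$ and continue in rounds of two weeks. In the first week of a round, units outside $S$ keep their values and units in $S$ are replaced by fresh noise of variance 1. In the second week, units outside $S$ keep their values and units in $S$ are reset to zero. To this we add $b_f$ times the previous value of a unit in $S$, for each edge $f$ treated in the round, using different units for different edges.

Treat the edges which avoid $S$ one per round. By (∗), all edges meeting $S$ can be treated together in a final round, in whose second week we also add noise with covariance $D$. The covariance in that week is $C$. Only one lag is used, and the coefficient matrix is nilpotent. Replacing zero noise variances by small positive ones shows that $C\in\mathcal A_1$.

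*Necessity.* Assume the graph has an edge, and take $\mathrm{MPAR}(G,1,0)$ models with $C_0\to C$. Let $v_{hs}\ge0$ be the vector of coefficients of $\xi_{hs}$ in the standardized $Y_0$, so that $C_0=\sum_{s\le0}\sum_hv_{hs}v_{hs}^\top$. With one lag, each $v_{h,s-1}$ is a non-negative combination of $v_{1s},\dots,v_{Gs}$.

Normalize the non-zero $v_{hs}$ to points $\bar v_{hs}$ of the probability simplex. The points of week $s$ then contain all earlier points in their convex hull. Give $\bar v_{hs}$ the mass $(\mathbf 1^\top v_{hs})^2$. The total mass is at most $G^2$, so along a subsequence these measures converge weakly to a measure $\pi$ with $\int xx^\top d\pi(x)=C$.

Every point in the support of $\pi$ has its positive coordinates on a clique of the graph. For each edge $f$, the support therefore contains a point $x_f$ whose positive coordinates are exactly $f$. Choose points $\bar v_{hs}$ converging to each $x_f$, and in each model consider the latest week among the chosen points. Along a further subsequence, the points of that week converge to at most $G$ points $p_1,p_2,\dots$. Their convex hull contains every $x_f$, and one of them equals some $x_f$.

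Let $S$ be the set of units whose corner of the simplex is not among the $p_a$. At most $|S|$ of the $p_a$ are not corners, and at least one is not, so $S$ is non-empty. Now let the edge $f$ meet $S$. The point $x_f$ is a convex combination of those $p_a$ which lie on the side of the simplex belonging to $f$. An endpoint of this side is missing, so some $p_a$ lies in its relative interior. Different edges require different points, which proves (∗). ∎

### A.4 Proof of Theorem 3

In this and the next two subsections $i$ is a most volatile node. We rescale $X$ and $d$ by a common constant so that $y=\Psi_i$ has $\|y\|=1$. Then $\|\Psi_j\|\le1$ for all $j$.

Call a row vector $u\ge0$ *excessive* if $u\ge uP$. Non-negative combinations of rows of $\Psi$ are excessive, and so are pointwise minima of excessive vectors. We write $|\alpha|=\sum_j\alpha(j)$. The first lemma is a version of the filling scheme with several colours.

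**Lemma 3.** *Let $u_1,\dots,u_n$ be excessive. There are vectors $\alpha_k\ge0$ with $\sum_k|\alpha_k|\le1$ such that $w_k=\alpha_k\Psi$ satisfy*
$$
w_k\le u_k,\qquad\sum_kw_k=\min\Big(y,\sum_ku_k\Big).
$$

*Proof.* We define $\alpha_k$, $w_k$ and $r=y-\sum_kw_k\ge0$ backwards in time, setting all of them to zero after the week of $i$. At a node $j$ let
$$
\bar w_k=(w_kP)(j),\qquad\bar r=1_{\{j=i\}}+(rP)(j).
$$
These depend only on later nodes. By induction, $\bar r+\sum_k\bar w_k=y(j)$ and $\bar w_k\le(u_kP)(j)\le u_k(j)$. Choose $0\le\alpha_k(j)\le u_k(j)-\bar w_k$ with
$$
\sum_k\alpha_k(j)=\min\Big[\bar r,\ \sum_k\{u_k(j)-\bar w_k\}\Big],
$$
and put $w_k(j)=\bar w_k+\alpha_k(j)$. Both relations in the lemma then hold at $j$. The identity $w_k=\alpha_k+w_kP$ gives $w_k=\alpha_k\Psi$.

Finally, sum $r(j)+\sum_k\alpha_k(j)=1_{\{j=i\}}+(rP)(j)$ over $j$. Since $|rP|\le|r|\le|y|\le1/\epsilon$, we obtain $\sum_k|\alpha_k|\le1$. ∎

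**Lemma 4.** *For all $k,l$, including $\dagger$, we have $\langle y-\Psi_k,y-\Psi_l\rangle\ge0$.*

*Proof.* Let $\Delta(j,k,l)=\Gamma_{jk}+\Gamma_{jl}-\Gamma_{kl}$. We must show that $\Delta(i,k,l)\le1$. If $j=k$ or $j=l$, then $\Delta=\Gamma_{jj}\le1$. If $k=l$, then $\Delta=2\Gamma_{jk}-\Gamma_{kk}\le\Gamma_{jj}\le1$.

If the three arguments are distinct, select a latest node $m$ among them. Its noise $\xi_m$ is uncorrelated with the variables at the other two, so $\Gamma_{mn}=\sum_{m'}P_{mm'}\Gamma_{m'n}$ for either of the other arguments $n$. Moving $m$ one step along its lineage therefore preserves the expectation of $\Delta$.

Repeat this until two arguments coincide. This happens almost surely, since every step leads to $\dagger$ with probability at least $\epsilon$. As $\Delta$ is bounded, optional stopping gives $\Delta\le1$. ∎

We now prove the theorem. By (6), the centred $U$ and $V$ correspond to non-negative combinations $u_1,u_2$ of rows of $\Psi$. Let $u_1^\perp,u_2^\perp$ be their components orthogonal to $y$. The partial correlation $c$ is the cosine of the angle between these components.

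If both $u_1$ and $u_2$ are orthogonal to $y$, then $c\ge0$. Otherwise multiply them by positive constants so that $\|u_1^\perp\|=\|u_2^\perp\|$ and $u=u_1+u_2$ satisfies $\langle u,y\rangle=1$. Then $u_1^\perp+u_2^\perp=u-y$.

Apply Lemma 3, and add mass at $\dagger$ to $\alpha_1$ so that $|\alpha_1|+|\alpha_2|=1$. For $k=1,2$ put
$$
z_k=|\alpha_k|\,y-w_k=\sum_j\alpha_k(j)(y-\Psi_j),\qquad v_k=u_k-w_k\ge0.
$$
Then $z_1+z_2=(y-u)_+$ and $v_1+v_2=(u-y)_+$. We have $\langle z_1,z_2\rangle\ge0$ by Lemma 4, and clearly $\langle v_1,v_2\rangle\ge0$. Hence $\|z_1-z_2\|\le\|(y-u)_+\|$ and $\|v_1-v_2\|\le\|(u-y)_+\|$.

The vectors $u_1-u_2$ and $(v_1-v_2)-(z_1-z_2)$ differ by a multiple of $y$. Consequently
$$
\|u_1^\perp-u_2^\perp\|\le\|(u-y)_+\|+\|(y-u)_+\|\le\sqrt2\,\|u-y\|=\sqrt2\,\|u_1^\perp+u_2^\perp\|.
$$
Squaring gives $1-c\le2(1+c)$, that is, $c\ge-1/3$. ∎

### A.5 Proof of Theorem 4

We show that any excessive $u_1,\dots,u_n$ of norm at most 1 satisfy
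$$
\sum_k\langle y,u_k\rangle\le1+\Sigma^{1/2},\qquad\Sigma=\sum_{k\ne l}\langle u_k,u_l\rangle. \tag{9}
$$
The choice $u_k=\Psi_k/\|\Psi_k\|$ then gives (2).

Fix $\eta>0$ and apply Lemma 3 to the vectors $u_k/\eta$. Let $u=\sum_ku_k$ and $r=y-\sum_kw_k=(y-u/\eta)_+$. Where $r>0$ we have $ru=\eta r(y-r)\le\eta y^2/4$, so $\langle r,u\rangle\le\eta/4$.

Next, $\langle w_k,u_k\rangle\le\|w_k\|\le|\alpha_k|$, because all rows of $\Psi$ have norm at most 1. For $l\ne k$ we use $\langle w_l,u_k\rangle\le\langle u_l,u_k\rangle/\eta$. Adding these bounds gives $\langle y,u\rangle\le\eta/4+1+\Sigma/\eta$, and the infimum over $\eta$ is (9). ∎

### A.6 Proof of Theorem 5

*Sufficiency.* Let row $g$ of $B$ have sum $\bar q\le1$. We may replace $B$ by $\theta B$ with $\theta<1$ and adjust $D$, since $\mathcal S$ is closed. So assume that $\bar q<1$ and that $D$ has a positive diagonal. Index the columns of $B$ by $a=0,\dots,n-1$, adding a zero column if needed so that $n\ge2$.

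For $m\ge1$ let $L=n^m$, and let $T_a(t)$ be the unique integer with
$$
T_a(t)\equiv nt+a\pmod L,\qquad mL\le t-T_a(t)<(m+1)L.
$$
The lags $t-T_a(t)$ have period $L$. Suppose we apply a word of $k\le m$ of these maps to $t$. The total lag lies in $[kmL,(k+1)mL)$, so it determines $k$. The residue of the end point modulo $n^k$ has the letters of the word as its digits in base $n$. Distinct words of length at most $m$ thus lead from $t$ to distinct weeks.

For every unit $h$ define
$$
Z_{ht}=\sum_aB_{ha}Z_{g,T_a(t)}+D_{hh}^{1/2}\xi_{ht}.
$$
Lemma 2 applies because $\bar q<1$. Iterating the equation for unit $g$ expands each $Z_{g,T_a(t)}$ as a sum of noise terms indexed by words. The terms with words of length less than $m$ involve distinct noise variables, both for fixed $a$ and across $a$. The $n$ truncated sums are therefore uncorrelated, each with variance
$$
D_{gg}\sum_{k<m}\Big(\sum_aB_{ga}^2\Big)^k=1-(1-D_{gg})^m.
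$$
The remainders have standard deviation at most $\bar q^m/(1-\bar q)$. As $m\to\infty$, the covariance matrix of $(Z_{g,T_a(t)})_a$ tends to $I$ uniformly in $t$. Hence $\operatorname{cov}(Z_t)\to BB^\top+D=C$ uniformly in $t$.

*Necessity.* Take models in which all entries of all $C_t$ are within $\varepsilon$ of those of $C$, where $\varepsilon\downarrow0$. Along a subsequence, a most volatile node $i=(g,t)$ belongs to a fixed unit $g$. Let $x_k=\Psi_{(k,t)}/\|\Psi_{(k,t)}\|$ and $M=\varepsilon^{-1/2}$.

For neighbours $k$ of $g$ put $u_k=\min(x_k,My)$, which is excessive. For the other $k\ne g$ put $u_k=0$. In both cases let $v_k=x_k-u_k$. Passing to a further subsequence, $\|u_k\|\to b_k$ and the Gram matrix of $(v_k)_{k\ne g}$ converges to a completely positive matrix $F$.

Let $k$ be a neighbour of $g$. Where $v_k>0$ we have $y\le x_k/M$, so $\langle v_k,y\rangle\le1/M$. It follows that $\langle u_k,y\rangle\to C_{gk}$, and so $b_k\ge C_{gk}>0$. For $l\notin\{g,k\}$, one of $C_{kl}$ and $C_{gl}$ vanishes because there are no triangles. Thus
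$$
\langle u_k,x_l\rangle\le\min\{\langle x_k,x_l\rangle,\ M\langle y,x_l\rangle\}\to0. \tag{10}
$$
In particular the $u_k$ are asymptotically orthogonal. Applying (9) to $u_k/\|u_k\|$ and passing to the limit gives
$$
\sum_kC_{gk}/b_k\le1,
$$
where the sum is over the neighbours of $g$. By (10), $F_{kl}=C_{kl}$ for $k\ne l$. Also $F_{kk}\le1-b_k^2$, since $\|u_k\|^2+\|v_k\|^2\le\|x_k\|^2$.

Form $B$ from a non-negative factor of $F$, extended by zeros in row $g$, and one further column for each neighbour $k$ of $g$. This column has $C_{gk}/b_k$ in row $g$ and $b_k$ in row $k$. Then $BB^\top$ agrees with $C$ off the diagonal, its diagonal entries are at most 1, and row $g$ of $B$ sums to at most 1. This is (3).

*The last statement.* For $G\ge4$, take a ring with neighbour correlation $1/2$, which is completely positive and triangle-free. If (3) held, then (4) would give $p_{kl}+p_{lk}\ge1$ on each of the $G$ edges, while the total of all $p_{kl}$ is at most $G$. Equality forces $p_{kl}=1/2$ throughout. Then $\sum_lp_{gl}^{1/2}=\sqrt2$, contradicting (4). ∎

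### A.7 Proof of Theorem 6

**Lemma 5.** *Let $\varrho$ be the autocorrelation function of a stationary univariate autoregression with coefficients $a_q\ge0$, $q\ge1$, where $\sum_qa_q<1$. Then $\varrho(x-x')\ge\varrho(x)\varrho(x')$ for all integers $x,x'$.*

*Proof.* The autocovariances are increasing limits of those obtained by truncating the coefficients, so assume a finite order $p$. Let $a_q^{(n)}$ be the coefficients of the best linear predictor from the $n$ preceding values. For $n\ge p$ they equal $a_q$. The Durbin–Levinson recursion (Brockwell and Davis, 1991, Section 5.2) states that $a_q^{(n)}=a_q^{(n-1)}-a_n^{(n)}a_{n-q}^{(n-1)}$ for $q<n$, with $|a_n^{(n)}|<1$. Solving it gives
$$
a_q^{(n-1)}=\frac{a_q^{(n)}+a_n^{(n)}a_{n-q}^{(n)}}{1-(a_n^{(n)})^2}.
$$
By downward induction all predictor coefficients are non-negative. As $\varrho$ is symmetric, the same coefficients predict backwards in time.

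Now apply the Gram–Schmidt procedure to the process in the time order $0,1,-1,2,-2,\dots$. Each variable is adjacent to the block of its predecessors. It is therefore a non-negative combination of them plus an orthogonal residual. By induction, every variable has non-negative coordinates in the resulting orthonormal basis. The first coordinate of the standardized variable at time $x$ is $\varrho(x)$, which proves the claim. ∎

Let the *type* of the node $(g,t)$ be $(g,t\bmod L)$, so that there are $N=GL$ types. Let $\Gamma^\tau_{kl}$ be the part of the sum (6) for $\Gamma_{kl}$ which comes from nodes of type $\tau$. It is the expected sum of $d_j^2$ over the nodes $j$ of type $\tau$ shared by two independent lineages from $k$ and $l$.

Write $V_{\tau\tau'}=\Gamma^{\tau'}_{jj}$ for any $j$ of type $\tau$, and note that $V_{\tau\tau}>0$. Let $m_\tau(k,l)$ be the probability that the two lineages share a node of type $\tau$. Both move strictly backwards in time, so we can apply the Markov property at the first such node. This gives
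$$
\Gamma^\tau_{kl}=m_\tau(k,l)V_{\tau\tau},\qquad\Gamma^{\tau'}_{kl}\ge m_\tau(k,l)V_{\tau\tau'}=\frac{V_{\tau\tau'}}{V_{\tau\tau}}\,\Gamma^\tau_{kl}. \tag{11}
$$

Fix a node $i$ of type $\tau$, and number the nodes of this type consecutively by the integers, with $i$ as 0. The visits of a lineage to these nodes form a terminating renewal process, whose step probabilities $a_q$ have sum less than 1. Let $(h_n)$ be its renewal sequence. By (11), for nodes $x,x'$ of type $\tau$,
$$
m_\tau(x,x')=\frac{\sum_nh_nh_{n+|x-x'|}}{\sum_nh_n^2}=\varrho(x-x'),
$$
with $\varrho$ as in Lemma 5.

For arbitrary $k,l$, let $J_k,J_l$ be the first nodes of type $\tau$ on two independent lineages. Then $m_\tau(k,l)=E\{\varrho(J_k-J_l)\}$ and $m_\tau(i,k)=E\{\varrho(J_k)\}$, where a term counts as zero if a lineage has no such node. Lemma 5 and independence give $m_\tau(k,l)\ge m_\tau(i,k)m_\tau(i,l)$. Since $V_{\tau\tau}\le\Gamma_{ii}$, we obtain
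$$
\Gamma_{kl}\ge\Gamma^\tau_{kl}\ge\Gamma^\tau_{ik}\Gamma^\tau_{il}/\Gamma_{ii}. \tag{12}
$$
For $N=1$ this is Remark 2.

It remains to choose $\tau$. Let $\theta=\delta^2/(4N)$, and draw an arrow from $\tau$ to $\tau'$ when $V_{\tau\tau'}>\theta V_{\tau\tau}$. Take $\tau$ in a strongly connected component which no arrow leaves, and let $i$ have type $\tau$. Write $s_j=\Gamma_{jj}^{1/2}$ and suppose that $\rho_{ik}\ge\delta$.

If there is an arrow from $\tau$ to $\tau'$, there is a path back to $\tau$ with at most $N-1$ arrows. Applying (11) along it gives $\Gamma^{\tau'}_{ik}\le\theta^{1-N}\Gamma^\tau_{ik}$. The remaining types contribute at most $N\theta s_i^2$ to $\Gamma_{ii}$. By the Cauchy–Schwarz inequality they contribute at most $(N\theta)^{1/2}s_is_k=\delta s_is_k/2$ to $\Gamma_{ik}$. Therefore
$$
\Gamma^\tau_{ik}\ge\theta^{N-1}\delta s_is_k/(2N).
$$
If also $\rho_{il}\ge\delta$, the same bound holds for $l$, and (12) gives
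$$
\rho_{kl}\ge\theta^{2N-2}\delta^2/(4N^2)=\theta^{2N-1}/N\ge\theta^{2N}.\qquad∎
$$

### A.8 Proof of Theorem 7

(a) Write $C=BB^\top$, where $B\ge0$ has $n$ columns and the last one is $c_g$. Since $C_{gg}=1$, row $g$ of $B$ is $(0,\dots,0,1)$. For $0<\theta<1$ define
$$
Z_{ht}=\theta\sum_{a=1}^nB_{ha}Z_{g,t-a}+(1-\theta^2)^{1/2}\xi_{ht}.
$$
Unit $g$ depends only on its own value $n$ weeks earlier. Any $n$ consecutive values of it are therefore uncorrelated with variance 1. Hence $\operatorname{cov}(Z_t)=\theta^2C+(1-\theta^2)I$, which tends to $C$ as $\theta\to1$.

For $G=3$, choose $g$ so that the other two units $k,l$ have the largest correlation. Then $C_{kl}\ge C_{gk}C_{gl}$. The matrix $C-c_gc_g^\top$ is thus non-negative and positive semidefinite, and hence completely positive. The cases $G\le2$ are immediate.

(b) Let $C\in\mathcal S_L$, and let $\delta>0$ be smaller than all positive entries of $C$. Along a subsequence of the approximating models, the node of Theorem 6 belongs to a fixed unit $g$. In the limit, any two neighbours $k,l$ of $g$ satisfy $C_{kl}\ge\{\delta^2/(4GL)\}^{2GL}>0$. So $g$ is simplicial.

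Conversely, let $g$ be a simplicial vertex of a given graph. As columns of $B$ take the indicator of $g$ together with its neighbours, and the indicators of all vertices and edges not containing $g$. Normalize the rows to length 1. Then $BB^\top$ has the given graph, and its column $g$ is the first column of $B$, so (a) applies.

(c) In a triangle-free graph the simplicial vertices are those of degree at most one, so necessity follows from (b). If $g$ is isolated, the condition in (a) is clear. Suppose $g$ lies on a single edge $f=\{g,h\}$. In (8), the term $b_fb_f^\top$ together with the entry $D_{gg}$ is a positive semidefinite matrix supported on $f$, with column $g$ equal to $c_g$. Subtracting $c_gc_g^\top$ from it leaves only a non-negative entry at $(h,h)$. So $C-c_gc_g^\top$ is completely positive, and (a) applies. ∎

## References

Berman, A. and Shaked-Monderer, N. (2003). *Completely Positive Matrices*. World Scientific.

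Boege, T., Drton, M., Hollering, B., Lumpp, S., Misra, P., and Schkoda, D. (2024). Conditional independence in stationary diffusions. arXiv:2408.00583.

Bracher, J. and Held, L. (2017). Periodically stationary multivariate autoregressive models. arXiv:1707.04635.

Bracher, J. and Held, L. (2022). Endemic-epidemic models with discrete-time serial interval distributions for infectious disease prediction. *International Journal of Forecasting*, 38:1221–1233.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*. Springer, 2nd edition.

de Bruijn, N. G. (1946). A combinatorial problem. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, 49:758–764.

Drew, J. H., Johnson, C. R., and Loewy, R. (1994). Completely positive matrices associated with M-matrices. *Linear and Multilinear Algebra*, 37:303–310.

Drton, M. and Yu, J. (2010). On a parametrization of positive semidefinite matrices with zeros. arXiv:1001.3195.

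Fokianos, K., Støve, B., Tjøstheim, D., and Doukhan, P. (2020). Multivariate count autoregression. *Bernoulli*, 26:471–499.

Hall, M. and Newman, M. (1963). Copositive and completely positive quadratic forms. *Proceedings of the Cambridge Philosophical Society*, 59:329–339.

Hammond, A. and Sheffield, S. (2013). Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields*, 157:691–719.

Heinen, A. and Rengifo, E. (2007). Multivariate autoregressive modeling of time series count data using copulas. *Journal of Empirical Finance*, 14:564–583.

Held, L., Höhle, M., and Hofmann, M. (2005). A statistical framework for the analysis of multivariate infectious disease surveillance counts. *Statistical Modelling*, 5:187–199.

Khabou, M., Cohen, E. A. K., and Veraart, A. E. D. (2025). The Markov approximation of the periodic multivariate Poisson autoregression. arXiv:2504.02649.

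Liggett, T. M. (1985). *Interacting Particle Systems*. Springer.

Liu, B. (2025). Identifiability of VAR(1) model in a stationary setting. arXiv:2504.03466.

Lodhia, A., Hütter, J.-C., Uhler, C., and Zwiernik, P. (2023). Positivity in linear Gaussian structural equation models. arXiv:2305.19884.

Maxfield, J. E. and Minc, H. (1962). On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society*, 13:125–129.

Recke, C. O., Lumpp, S., Kushnerchuk, N., Oldekop, J., Li, J., Coons, J. I., and Robeva, E. (2026). Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

Rost, H. (1971). Markoff-Ketten bei sich füllenden Löchern im Zustandsraum. *Annales de l'Institut Fourier*, 21:253–270.

Varando, G. and Hansen, N. R. (2020). Graphical continuous Lyapunov models. arXiv:2005.10483.
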